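# No Efficient Initialization Makes Lloyd's Method Local or Outer Consistent, Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal k-means clustering is local and outer consistent. Ackerman, Ben-David and Loker observed that Lloyd's method loses both properties under two common initializations. We show that, unless P = NP, no polynomial-time initialization recovers either one. For every fixed $k\ge2$, any clustering function on Euclidean data of unrestricted dimension that always returns a fixed point of Lloyd's method, and is either local or outer consistent, is NP-hard to compute. Nothing is assumed about the cost of its output, its invariances, or its tie-breaking. The result holds for distinct points with polynomially bounded integer coordinates, where Lloyd's method converges in polynomial time. Unless NP = RP, it extends to randomized algorithms, even when the properties are required only up to a polynomial factor in probability.

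## 1 Introduction

Ackerman, Ben-David and Loker [1] proposed choosing a clustering method by its input-output properties. In their taxonomy, k-means has two distinguishing properties. It is *outer consistent*: moving the output clusters apart does not change the output. It is also *local*: reclustering a union of output clusters returns those clusters.

Optimizing k-means is NP-hard [4], so a user who selects it for these properties will usually run Lloyd's method [13] instead. In [1], Lloyd's method is shown to violate both properties when started from Random Centroids or from Furthest Centroids. Is this the fault of these two initializations? Could some other efficient heuristic deliver the properties for which k-means was selected?

We show that the loss is unavoidable unless P = NP. Call a clustering *stable* if every point is at least as close to the mean of its own cluster as to any other cluster mean. Lloyd's method, run to convergence, returns a stable clustering from any initialization. We prove that every function that returns stable clusterings and is outer consistent is NP-hard to compute, and that the same holds with locality in place of outer consistency. The number of clusters is any fixed $k\ge 2$, and the dimension is part of the input.

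The hardness of optimizing k-means does not imply this, because our functions may return stable clusterings of arbitrarily poor cost. On the data sets we construct, a stable clustering can be found in polynomial time. What is hard is to choose stable clusterings that agree across related data sets.

The proof builds a data set from a 3-CNF formula *together with a satisfying assignment*. Hints derived from the assignment force every stable clustering to encode a satisfying assignment. The hints are stored in distances that every stable clustering places between clusters. They can therefore be erased by an outer consistent change, or by deleting one cluster, and what remains depends on the formula alone. A function with either property must keep its answer when the hints are erased.

### 1.1 Previous work

Consistency is due to Kleinberg [10], and outer consistency and locality to [2]. The closest work is the supplement of [1]. Its Lemmas 7, 8, 9 and 11 give the counterexamples for the two initializations above. Its Lemma 13, on inner richness, treats all initializations at once, and suggested our question. Other properties of Lloyd's method under specific initializations are studied in [3, 11].

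Lloyd's method can take exponentially many iterations [18], and computing the clustering that it reaches from a prescribed start is PSPACE-hard [16]. Finding a local optimum of Hartigan's method is PLS-complete [14]. None of these difficulties arises for fixed $k$ and polynomially bounded integer coordinates. Our use of heavily repeated points to control cluster means follows lower-bound constructions such as [18].

Three other lines of work are related in spirit. For several problems where one local optimum is easy to find, finding two is NP-hard [12]. In mechanism design, incentive constraints can make an approximation problem harder [15]. In semirandom models, changes that appear to favor a solution can make it harder to find [6]. The threshold networks used below are a form of Hopfield network [7].

Section 2 recalls the properties, and Section 3 describes the clustering functions we consider. The results are stated in Section 4 and proved in Section 5.

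## 2 Definitions of properties from the literature

A *data set* $X$ is a finite set of named elements placed at distinct rational points of a Euclidean space, with induced distance $d$. A *$k$-clustering* is a partition of $X$ into $k$ nonempty clusters. A *clustering function* $F$ returns a $k$-clustering $F(X,k)$. It may depend on the names and coordinates of the elements in any way.

### 2.1 Outer consistency

Outer consistency [2] says that extra separation between the chosen clusters cannot count against them. Let $C$ be a clustering of $X$. A data set $X'$ with the same elements and with distance $d'$ is a *$C$-outer consistent change* of $X$ if $d'=d$ on pairs within a cluster of $C$, and $d'\ge d$ on all other pairs. Both data sets are Euclidean.

**Definition 1 (Outer consistency).** *$F$ is outer consistent at $k$ if $F(X',k)=F(X,k)$ whenever $X'$ is an $F(X,k)$-outer consistent change of $X$.*

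### 2.2 Locality

Locality [2] says that discarding some output clusters does not disturb the others. We need only the case where one cluster is discarded.

**Definition 2 (Locality).** *$F$ is local at $k$ if $F(\bigcup C',k)=C'$ whenever $C'$ consists of $k$ of the clusters of $F(X,k+1)$.*

### 2.3 Randomized functions

For randomized functions we use deliberately weak versions of these properties. They hold with $p=1$ for any mixture of deterministic functions that have the corresponding property.

**Definition 3.** *A randomized clustering function $F$ is*

- *weakly outer consistent at $k$ if there is a polynomial $p$ such that, for every $X$, every $k$-clustering $C$ of $X$ and every $C$-outer consistent change $X'$,*
$$\Pr[F(X',k)=C]\ge \Pr[F(X,k)=C]/p(|X|);$$
- *weakly local at $k$ if there is a polynomial $p$ such that, for every $X$ and every $k$-clustering $C'$ of a proper subset $X'$ of $X$,*
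$$\Pr[F(X',k)=C']\ge \Pr[C'\subseteq F(X,k+1)]/p(|X|).$$

## 3 Clustering functions

### 3.1 k-means

Let $c_i$ be the mean of cluster $C_i$. The k-means cost of $C$ is
$$\sum_i\sum_{x\in C_i}\|x-c_i\|^2=\sum_i\frac1{|C_i|}\sum_{\{x,y\}\subseteq C_i}d(x,y)^2. \tag{1}$$
*Optimal k-means* returns a clustering of least cost. To break ties, we order the pairs of elements by their names and take the clustering whose indicator vector of within-cluster pairs is lexicographically least.

**Definition 4 (Stability).** *A clustering is stable if $\|x-c_i\|\le\|x-c_j\|$ for all $i,j$ and all $x\in C_i$. A clustering function is stable if all its outputs are stable.*

### 3.2 k-means heuristics

We call $F$ *efficient at $k$* if, on data with integer coordinates, $F(\cdot,k)$ can be computed in time polynomial in the input length and the largest absolute value of a coordinate. This is weaker than running in polynomial time.

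A *descent heuristic* computes an initial $k$-clustering in polynomial time. It then applies polynomial-time steps that strictly decrease the cost, and it stops only at a stable clustering. One example is Lloyd's method run to convergence, with any polynomial-time initialization, such as k-means++ [5], and with empty clusters refilled without increasing the cost. Another is Hartigan's method, whose local optima are stable [17].

Every descent heuristic is efficient at each fixed $k$. Indeed, for $N$ integer points, (1) shows that two different costs differ by at least $N^{-2k}$, and the initial cost is polynomially bounded.

## 4 Results

**Theorem 1.** *Fix $k\ge2$. If a stable clustering function is efficient at $k$ and outer consistent at $k$, then P = NP.*

**Theorem 2.** *Fix $k\ge2$. If a stable clustering function is efficient at $k$ and local at $k$, then P = NP.*

In each case the reduction makes a single call to $F(\cdot,k)$, on a data set that does not depend on $F$.

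**Theorem 3.** *Fix $k\ge2$. Let $F$ be a randomized clustering function that is efficient at $k$, and whose output on every input $X$ is stable with probability at least $1/\mathrm{poly}(|X|)$. If $F$ is weakly outer consistent at $k$ or weakly local at $k$, then NP = RP.*

**Corollary 1.** *Fix $k\ge 2$. Unless P = NP, no deterministic descent heuristic is local at $k$ or outer consistent at $k$. Unless NP = RP, no randomized descent heuristic has the weak version of either property.*

The complexity assumption in Theorems 1 and 2 is necessary.

**Proposition 1.** *Optimal k-means is stable, and it is local and outer consistent at every $k$. If P = NP, it is computable in polynomial time.*

*Proof.* A point strictly closer to another mean is not alone in its cluster, and moving it lowers the cost. So optimal clusterings are stable.

By (1), a $C$-outer consistent change preserves the cost of $C$ and does not lower any other cost. It also preserves the tie-breaking order. This gives outer consistency.

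If a union of output clusters had a preferable clustering into the same number of parts, by cost or by tie-breaking, substituting it would give a preferable clustering of the whole set. This gives locality.

Finally, binary search and prefix search compute the function with an NP oracle. □

Two other restrictions are also necessary. If stability is dropped, then Centroid k-means, which chooses its centers among the data points, is computable in polynomial time for fixed $k$. With consistent tie-breaking it is local and outer consistent [1, supplement, Theorems 2 and 3]. If the dimension is fixed as well as $k$, then k-means can be optimized in polynomial time [8].

## 5 Proofs

Let $\varphi$ be a 3-CNF formula on $n\ge3$ variables, with three distinct variables in each clause. Assignments are vectors in $\{-1,1\}^n$. A literal is a pair $(i,\varepsilon)$ with $\varepsilon=\pm1$, and it is true under $\sigma$ if $\sigma_i=\varepsilon$.

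We first encode $\varphi$ in a threshold network. We then realize the network by a configuration with repeated points, and finally separate the repeated points.

### 5.1 A threshold network with hints

A *network* consists of an integer bias vector $\beta$ and finitely many *units*. Unit $g$ has an integer vector $v_g$ and an integer threshold $\theta_g$. A *state* is a set $A$ of units, which are said to be *on*; the others are *off*. The *field* of the state is
$$S=\beta+\sum_{g\in A}v_g,$$
and the *input* of $g$ is $\langle v_g,S\rangle$. The state is *stable* if every unit that is on has input at least its threshold, and every unit that is off has input at most its threshold.

Write vectors of $\mathbb R^{n+1}$ as $z=(y,u)$ with $y\in\mathbb R^n$, and denote the standard basis by $e_1,\dots,e_n,e_u$. Let $\mathcal A$ be the set of nonzero vectors in $\{-1,0,1\}^{n+1}$ with at most four nonzero entries, and let $m=|\mathcal A|$. By symmetry, there is a positive integer $\kappa$ such that
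$$\sum_{a\in\mathcal A}a=0,\qquad \sum_{a\in\mathcal A}aa^{\mathsf T}=\kappa I. \tag{2}$$
Set
$$\mu=12m,\qquad H=4\kappa\mu n^2,\qquad L=18H^2,\qquad T=3\kappa H^2=\kappa L/6.$$

Associate with each clause the linear form $\ell(y)=\sum\varepsilon y_i$, where the sum is over its three literals. For $a\in\mathcal A$, define

- $b_a=0$ if $\langle a,z\rangle$ is one of the forms $\pm y_i-u$, or is $-\ell(y)-u$ for a clause $\ell$;
- $b_a=L$ if $a=e_u$;
- $b_a=4L$ otherwise.

Let
$$P=\{z:\ -4L\le\langle a,z\rangle\le b_a\ \text{ for all }a\in\mathcal A\}.$$
This polytope contains $0$. It also contains $L(\sigma,1)$ for every satisfying assignment $\sigma$, since then $\ell(\sigma)\ge-1$ for each clause.

The vectors of our network lie in $\mathbb Z^{n+1}\times\mathbb Z^n$. There are three kinds of units.

- *Ramp units.* For each $a\in\mathcal A$ and each integer $j$ with $-4L<j\le b_a$, there is a unit with vector $(a;0)$ and threshold $\kappa j$.
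- *Variable units.* For each $i\le n$, there is a unit with vector $2\mu(e_i;e_i)$ and threshold $0$.
- *Hint units.* For each literal $(i,\varepsilon)$, there is a unit with vector $(e_u;-\varepsilon He_i)$. It is either *armed*, with threshold $T$, or *disarmed*, with threshold $-T$.

The bias is
$$\beta=-\mu\sum_{i=1}^n(e_i;e_i)-\mu(n-1)(e_u;0)-\sum_{g\text{ a hint unit}}v_g.$$
The number of units and all the integers involved are bounded by a polynomial in $n$. A state *encodes* the assignment $\sigma$ in which $\sigma_i=1$ exactly when the $i$th variable unit is on.

Informally, the ramp units let the field move almost freely within a scaled copy of $P$. A falsifying assignment keeps it near $0$, where the hints control the variables. A satisfying assignment pushes it far from $0$, which turns every hint unit on.

**Lemma 1.** *Let $s$ satisfy $\varphi$, and arm exactly the hint units of the literals that are true under $s$. Then every stable state encodes a satisfying assignment and has all hint units on.*

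*Proof.* Consider a stable state that encodes $\sigma$, and write its field as $S=(\kappa z;h)$ with $z=(y,u)$. Let $\pi_a$ be the point of $[-4L,b_a]$ nearest to $\langle a,z\rangle$, and set
$$r_a=\langle a,z\rangle-\pi_a,\qquad r=\max_a|r_a|.$$

The ramp unit $(a,j)$ is on if $j<\langle a,z\rangle$ and off if $j>\langle a,z\rangle$. So the number of ramp units with vector $(a;0)$ that are on is $4L+\pi_a+\rho_a$, where $|\rho_a|\le1$. Let $q\le2n$ be the number of hint units that are off, and let $\nu=(\sigma,-(n-1))$. The definition of the field gives
$$\kappa z=\sum_a(4L+\pi_a+\rho_a)a+\mu\nu-qe_u,$$
$$h_i=\mu\sigma_i+H\sum_{\varepsilon:\,(i,\varepsilon)\text{ is off}}\varepsilon. \tag{3}$$
By (2), the first equation can be written as
$$\sum_a r_aa=\mu\nu+\xi,\qquad\text{where }\ \xi=\sum_a\rho_aa-qe_u,\quad \|\xi\|_1\le4m+2n\le\mu/2.$$
For $z^*\in P$ we have $r_a\langle a,z-z^*\rangle\ge r_a^2$. Summing over $a$ gives
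$$r^2\le\mu\langle\nu,z-z^*\rangle+\frac\mu2\|z-z^*\|_\infty. \tag{4}$$

Let $w=u+r$. Since $\langle a,z\rangle\le b_a+r$, we have $|y_i|\le w$ for every $i$, and $-\ell(y)\le w$ for every clause. In particular, $w\ge0$ and $\|z\|_\infty\le w+r$. By (3), $|h_i|\le2H$, so the input of every hint unit is within $2H^2$ of $\kappa u$.

Suppose that $\sigma$ falsifies a clause $\ell$. The three variables of that clause contribute $-\ell(y)\le w$ to $\langle\sigma,y\rangle$. Hence
$$\langle\nu,z\rangle\le(n-2)w-(n-1)(w-r)=-w+(n-1)r.$$
Taking $z^*=0$ in (4) gives $r^2+\mu w/2\le\mu nr$. Thus $r\le\mu n$ and $w\le2\mu n^2$, and so
$$|\kappa u|\le H/2,\qquad |\kappa y_i|\le H/2.$$
Every hint input now has absolute value at most $H/2+2H^2<T$. So the armed units are off and the disarmed units are on, and (3) gives $h_i=\mu\sigma_i+Hs_i$. Since $\mu<H/2$, the input $2\mu(\kappa y_i+h_i)$ of the $i$th variable unit is nonzero and has sign $s_i$. Stability forces $\sigma=s$, a contradiction.

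Therefore $\sigma$ satisfies $\varphi$, and we may take $z^*=L(\sigma,1)$ in (4). We have $\langle\nu,z^*\rangle=L$ and $\langle\nu,z\rangle\le w+(n-1)r$, so
$$\frac{r^2}{\mu}\le w+(n-1)r-L+\frac{w+r+L}{2}=\frac{3u}2+(n+1)r-\frac L2.$$
Since $(n+1)r-r^2/\mu\le\mu(n+1)^2/4\le\mu n^2$, it follows that $u\ge L/3-\mu n^2$. Every hint input is then at least $2T-H/4-2H^2>T$, so all hint units are on. □

### 5.2 Realizing the network by k-means

Fix the number of clusters $K\ge2$. In this subsection different elements may occupy the same point, and a clustering may separate them. Stability is defined as before.

Add $K-1$ *idle* units to the network, each with vector $0$ and threshold $-1$. They are on in every stable state and do not affect Lemma 1. Give each unit $g$ an index $j(g)\in\{1,\dots,K-1\}$. Ramp and variable units get index $1$, hint units get index $K-1$, and the $j$th idle unit gets index $j$.

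Let $\omega_g$ be $1$ for an armed hint unit, $-1$ for a disarmed one, and $0$ for any other unit. Then $\theta_g=\bar\theta_g+\omega_gT$, where $\bar\theta_g$ does not depend on which units are armed.

We work in the orthogonal sum $\mathbb R^{K-1}\oplus\mathbb R^{2n+1}\oplus\mathbb R^{2n}$. The first summand has an orthonormal basis $f_1,\dots,f_{K-1}$. The second contains the vectors $v_g$. The third has an orthonormal basis $(p_g)$ indexed by the hint units, and we set $p_g=0$ for all other units.

Let $G$ be the number of units, let $R=G+1$, and put
$$\bar x_g=f_{j(g)}+Rv_g+p_g.$$
Let $J$ be the least integer with $(3/4)^J(1+\max_g\|\bar x_g\|)\le1$, and put
$$\Gamma=\sum_{i=1}^J(15/4)^i,\qquad V=\Gamma\sum_g\bar x_g.$$
Note that $J=O(\log n)$. For a large integer $W$, define
$$\tau_g=\frac{\langle\bar x_g,V\rangle+R^2(\bar\theta_g-\langle v_g,\beta\rangle)}{2W},\qquad x_g=\bar x_g+\tau_gf_{j(g)}.$$
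Define the *anchors*
$$\alpha_0=0,\qquad \alpha_j=2f_j\quad(1\le j<K-1),\qquad \alpha_{K-1}=2f_{K-1}+\frac{R^2T}{W}\sum_g\omega_gp_g.$$

The configuration consists of the following elements.

- For $0\le j\le K-1$, there are $W^{j+1}$ *copies* of the anchor $\alpha_j$. We mark $K-1$ of them and call the rest the *bulk* of $\alpha_j$.
- For each unit $g$, there is one element for each vertex of a complete 5-ary tree of depth $J$. The vertices at depth $i$ are placed at $(3/4)^ix_g$.

The roots of the trees will simulate the units. The other vertices prevent a cluster from forming far away from the anchors. Only the position of $\alpha_{K-1}$ depends on which units are armed.

We write $O^*(t)$ for a scalar or vector of norm at most $t\cdot\mathrm{poly}(n)$. The polynomial may depend on $K$, but not on $W$, $\varphi$, the armed set or the clustering. We take $W$ to be a polynomial in $n$, large enough for the finitely many comparisons below.

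In particular $|\tau_g|\le1/2$, so every leaf has norm at most $1$. The configuration has polynomially many elements. After multiplication by $2W\cdot16^J$, its coordinates are polynomially bounded integers.

Define the *gain* of $x$ at $c$ by
$$\gamma(x,c)=\|x\|^2-\|x-c\|^2=2\langle x,c\rangle-\|c\|^2.$$
In a stable clustering, each element belongs to a cluster whose mean maximizes its gain. For $0<\lambda\le1$ and $j\ge1$,
$$\gamma(\lambda x_g,\alpha_j)=\begin{cases}4\lambda-4+O^*(1/W)&\text{if }j=j(g),\\-4+O^*(1/W)&\text{otherwise.}\end{cases} \tag{5}$$
Also, $\gamma(\alpha_i,\alpha_j)=-4+O^*(1/W)$ whenever $j\ge1$ and $i\ne j$. These estimates remain valid if the second argument is moved by $O^*(1/W)$.

**Lemma 2.** *In a stable $K$-clustering that splits no bulk, the $K$ bulks lie in different clusters.*

*Proof.* Suppose that a cluster contains the bulk of $\alpha_j$ and no bulk of higher index. It has at least $W^{j+1}-K$ copies of $\alpha_j$ and $O^*(W^j)$ other elements. So its mean is within $\delta$ of $\alpha_j$, for a fixed $\delta=O^*(1/W)$.

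Assume, for a contradiction, that the bulk of $\alpha_0$ shares a cluster with another bulk. The mean of that cluster has norm at least $2-\delta\ge1.9$. By stability at the origin, every cluster mean has norm at least $1.9$.

Call a cluster *pinned to* $\alpha_j$, for $j\ge1$, if its mean is within $\delta$ of $\alpha_j$. Call a cluster *free* if it is not pinned. Under our assumption, every bulk lies in a pinned cluster.

*There are no free clusters.* Let $U$ be the union of the free clusters. For $x\in U$ whose cluster has mean $c$, set
$$t(x)=\frac{\langle x,c\rangle}{\|c\|^2}.$$
The average of $t$ over each free cluster is $1$, so $\sum_{x\in U}t(x)=|U|$.

Let $B=\{x\in U:t(x)>2/3\}$. Take $x\in B$ with cluster mean $c$, so that $\gamma(x,c)>0$. We claim that $x$ is a tree vertex other than a leaf.

- It is not a copy of $\alpha_0$ or a leaf, because those have $t(x)\le1/1.9$.
- It is not a copy of $\alpha_j$ with $j\ge1$. By stability, all copies of $\alpha_j$ are equally far from their respective cluster means. If the bulk of $\alpha_j$ were in a cluster pinned to $\alpha_j$, the cluster of $x$ would be pinned too. If that bulk were in a cluster pinned elsewhere, the gain of $x$ would be negative.

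So $x$ has five children. Let $x'=\frac34x$ be one of them, and let $c'$ be the mean of its cluster. Then
$$\gamma(x',c')\ge\gamma(x',c)=\left(\tfrac32t(x)-1\right)\|c\|^2>0. \tag{6}$$
By (5), the gain of $x'$ at every pinned mean is negative, so $x'\in U$. Stability of $x$ and of $x'$ gives
$$2\langle x,c-c'\rangle\ \ge\ \|c\|^2-\|c'\|^2\ \ge\ \tfrac32\langle x,c-c'\rangle.$$
Hence $\langle x,c-c'\rangle\ge0$ and $\|c'\|\le\|c\|$. Since $\gamma(x',c')=(2t(x')-1)\|c'\|^2$, inequality (6) now gives $t(x')\ge\frac34t(x)$.

Let $\Sigma=\sum_{x\in U}\max(t(x),0)$. Different vertices have disjoint sets of children, so $\frac{15}4\sum_{x\in B}t(x)\le\Sigma$. Therefore $\Sigma\le\frac23|U|+\frac4{15}\Sigma$, and
$$|U|\le\Sigma\le\tfrac{10}{11}|U|.$$
Thus $U$ is empty.

*The clusters cannot all be pinned.* If they were, two of them would be pinned to the same $\alpha_j$. A cluster pinned to $\alpha_j$ that contains any bulk must contain the bulk of $\alpha_j$. So some cluster pinned to $\alpha_j$ contains no bulk.

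Every such bulk-free cluster has $O^*(1)$ elements. The $f_j$-coordinate is $2$ for copies of $\alpha_j$ and at most $3/2$ for all other elements. Since the mean is within $\delta$ of $\alpha_j$, the cluster consists only of copies of $\alpha_j$, and its mean is exactly $\alpha_j$.

By stability, the cluster containing the bulk of $\alpha_j$ also has mean exactly $\alpha_j$. The same coordinate shows that it too consists only of copies of $\alpha_j$. But by (5), the root of the $j$th idle unit must lie in a cluster pinned to $\alpha_j$. This is the required contradiction.

Hence the bulk of $\alpha_0$ shares its cluster with no other bulk, and the mean of that cluster is $O^*(1/W)$. Every anchor has gain $O^*(1/W)$ at this mean. If two other bulks shared a cluster, the one of lower index would have gain $-4+O^*(1/W)$ there, contradicting stability. □

**Lemma 3.** *Let $C$ be a stable $K$-clustering that splits no bulk, and let $C_j$ be the cluster containing the bulk of $\alpha_j$. Then:*

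1. *$C_j$ contains every copy of $\alpha_j$, and $C_0$ contains every tree vertex other than the roots.*
2. *The root of each unit $g$ lies in $C_0$ or in $C_{j(g)}$.*
3. *The set $A$ of units whose roots lie in $C_0$ is a stable state of the network.*

*Proof.* By Lemma 2, the clusters are exactly $C_0,\dots,C_{K-1}$, and their means satisfy $c_j=\alpha_j+O^*(1/W)$. So each copy of an anchor joins its bulk. Every tree vertex has gain $O^*(1/W)$ at $c_0$. Comparing this with (5) proves the first two statements.

For $j\ge1$, the cluster $C_j$ therefore consists of at least $W^2$ copies of $\alpha_j$ and at most $G$ roots. Thus
$$c_j=\alpha_j+O^*(1/W^2).$$
The cluster $C_0$ has $W+O^*(1)$ elements, and the non-root vertices of the tree of $g$ sum to $\Gamma x_g$. Thus
$$Wc_0=\sum_{g'\in A}\bar x_{g'}+V+O^*(1/W).$$
Consequently,
$$\tfrac W2\gamma(x_g,c_0)=\sum_{g'\in A}\langle\bar x_g,\bar x_{g'}\rangle+\langle\bar x_g,V\rangle+O^*(1/W),$$
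$$\tfrac W2\gamma(x_g,c_{j(g)})=2W\tau_g+R^2\omega_gT+O^*(1/W).$$
Let $S$ be the field of $A$. Subtracting, and substituting the definition of $\tau_g$, we obtain
$$\tfrac W2\left(\gamma(x_g,c_0)-\gamma(x_g,c_{j(g)})\right)=R^2\left(\langle v_g,S\rangle-\theta_g\right)+E_g,$$
where
$$E_g=\sum_{g'\in A}\left(\langle f_{j(g)},f_{j(g')}\rangle+\langle p_g,p_{g'}\rangle\right)+O^*(1/W).$$
In particular, $|E_g|\le G+2<R^2$.

The difference of gains is nonnegative if $g\in A$, and nonpositive otherwise. Since $\langle v_g,S\rangle-\theta_g$ is an integer, it too is nonnegative if $g\in A$, and nonpositive otherwise. □

### 5.3 Separating repeated points

We now perturb the configuration. This makes the points distinct, and it also removes the hypothesis that no bulk is split.

Scale the configuration by $2W\cdot16^J$, so that its coordinates are integers. Let $N$ be the number of elements, and let $\zeta=1/(2N^2)$. Number the $M=K(K-1)$ marked elements. Set $\eta_x=\zeta^i$ if $x$ is the $i$th marked element, and $\eta_x=\zeta^{M+1}$ for every other element. For each element $x$, add a new coordinate in which $x$ has value $\eta_x$ and all other elements have value $0$.

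**Lemma 4.** *Every stable $K$-clustering of the perturbed configuration is stable for the unperturbed configuration, and splits no bulk.*

*Proof.* For a cluster $D$, let $\psi(D)=|D|^{-2}\sum_{y\in D}\eta_y^2$. Then
$$N^{-2}\max_{y\in D}\eta_y^2\le\psi(D)\le\max_{y\in D}\eta_y^2.$$
The perturbation changes the squared distance from $x$ to the mean of $D$ by
$$\eta_x^2+\psi(D)-\frac{2\eta_x^2}{|D|}\mathbf 1[x\in D].$$
For fixed $x$, these changes differ between clusters by at most $3\zeta^2<N^{-4}$. The unperturbed squared distance is an integer multiple of $|D|^{-2}$, so two unequal such distances differ by at least $N^{-4}$. This proves the first statement.

Suppose that $x\in D$ and $x'\in D'$ are copies of the same anchor, with $D\ne D'$. By the first statement, the anchor is equidistant from the two unperturbed means. Stability after the perturbation then gives
$$\psi(D)-\psi(D')\le2\eta_x^2. \tag{7}$$

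Now suppose that some bulk meets two clusters $D$ and $D'$. We claim that neither contains a marked element. Otherwise, let $y$ be the marked element of $D\cup D'$ with the largest $\eta_y$, say $y\in D$. Then
$$\psi(D)-\psi(D')\ge(N^{-2}-\zeta^2)\eta_y^2>2\zeta^2\eta_y^2.$$
This contradicts (7) for an element $x\in D$ of the bulk, since $\eta_x\le\zeta\eta_y$.

So the $K-1$ marked copies of this anchor lie in the remaining $K-2$ clusters. For $K=2$ this is impossible. For $K>2$, two of them, $x$ and $y$, share a cluster $D''$, and we may assume $\eta_x\le\zeta\eta_y$. Since $D$ has no marked element,
$$\psi(D'')-\psi(D)\ge(N^{-2}-\zeta^2)\eta_y^2>2\eta_x^2,$$
which again contradicts (7). □

### 5.4 Proofs of the theorems

Multiply the perturbed configuration by $\zeta^{-(M+1)}$. For fixed $K$, the result is a data set of polynomially many distinct points, in polynomial dimension, with polynomially bounded integer coordinates.

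Denote this data set by $Y_K(s)$ when the armed units are those of the literals true under $s$, and by $Y_K$ when no unit is armed. These data sets have the same elements, marks, scaling and perturbation. The data set $Y_K$ can be computed from $\varphi$ in polynomial time.

To *decode* a clustering, set $\sigma_i=1$ if the root of the $i$th variable unit shares a cluster with a designated copy of $\alpha_0$, and set $\sigma_i=-1$ otherwise. Lemmas 4, 3 and 1, applied in that order, give the following.

**Lemma 5.** *Let $s$ satisfy $\varphi$, and let $C$ be any stable $K$-clustering of $Y_K(s)$. Then $C$ has the form described in Lemma 3, the whole tree of every hint unit and every idle unit lies in $C_0$, and $C$ decodes to a satisfying assignment.*

*Proof of Theorem 1.* Take $K=k$. Suppose that $s$ satisfies $\varphi$, and let $C$ be a stable $k$-clustering of $Y_k(s)$. We show that $Y_k$ is a $C$-outer consistent change of $Y_k(s)$.

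The scaling is common to both data sets, and the perturbation adds the same amount to corresponding squared distances. So it suffices to compare the configurations of Section 5.2. Only the copies of $\alpha_{K-1}$ move, and they move together. For any other element $x$,
$$\|x-\alpha_{K-1}\|^2=\|x\|^2+\|\alpha_{K-1}\|^2-2\langle x,\alpha_{K-1}\rangle.$$
The norm of $\alpha_{K-1}$ does not depend on the signs $\omega_g$. The inner product depends on them only when $x=\lambda x_g$ belongs to the tree of a hint unit $g$, and then only through the term $\lambda\omega_gR^2T/W$.

Thus disarming $g$ increases the distances between its tree and the copies of $\alpha_{K-1}$, and changes no other distance. By Lemma 5, all the increased distances are between $C_0$ and $C_{K-1}$. So $Y_k$ is a $C$-outer consistent change of $Y_k(s)$.

If $F$ is stable and outer consistent at $k$, it follows that $F(Y_k,k)=F(Y_k(s),k)$. This clustering decodes to a satisfying assignment. We can therefore decide whether $\varphi$ is satisfiable by computing $F(Y_k,k)$, decoding it, and checking the assignment. This takes polynomial time if $F$ is efficient at $k$. □

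*Proof of Theorem 2.* Take $K=k+1\ge3$, and let $Z$ be $Y_K$ with all copies of $\alpha_{K-1}$ deleted. Deleting these elements from any $Y_K(s)$ gives the same data set $Z$.

Suppose that $s$ satisfies $\varphi$, and let $C$ be a stable $K$-clustering of $Y_K(s)$. Since $K-1\ne1$, the only units of index $K-1$ are the hint units and one idle unit. By Lemma 5, their roots lie in $C_0$. Hence $C_{K-1}$ consists exactly of the copies of $\alpha_{K-1}$, and the other $k$ clusters partition $Z$.

Taking $C=F(Y_K(s),K)$, locality gives
$$F(Z,k)=\{C_0,\dots,C_{k-1}\},$$
which decodes to a satisfying assignment. As before, one call to $F(\cdot,k)$ decides satisfiability. □

*Proof of Theorem 3.* Suppose that $s$ satisfies $\varphi$. Take $K=k$ for outer consistency and $K=k+1$ for locality. Let $\mathcal S$ be the set of stable $K$-clusterings of $Y_K(s)$. By assumption,
$$\Pr[F(Y_K(s),K)\in\mathcal S]\ge1/\mathrm{poly}(n).$$

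In the first case, $Y_k$ is a $C$-outer consistent change of $Y_k(s)$ for *every* $C\in\mathcal S$. Summing the inequality of Definition 3 over $\mathcal S$ shows that $F(Y_k,k)$ decodes to a satisfying assignment with probability at least $1/\mathrm{poly}(n)$.

In the second case, all members of $\mathcal S$ have the same cluster $C_{K-1}$, so their restrictions to $Z$ are distinct. Summing over $\mathcal S$ gives the same conclusion for $F(Z,k)$.

In either case, polynomially many independent runs find a satisfying assignment with probability at least $1/2$. Each assignment is checked, so an unsatisfiable formula is never accepted. Hence 3-SAT is in RP. □

Corollary 1 follows because descent heuristics are stable and efficient.

## 6 Conclusions

Finding a local optimum of a problem in PLS cannot be NP-hard unless NP = coNP [9]. For k-means, we have shown that selecting stable clusterings in a local or outer consistent way is NP-hard, even on inputs where a stable clustering is easy to find. Unless P = NP, the gap between k-means and its heuristics in the taxonomy of [1] therefore cannot be closed by better initialization.

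Our results concern the worst case, and they require exact stability and growing dimension. We do not know whether they hold in fixed dimension with $k$ part of the input, or when stability is relaxed by a constant factor.

## References

[1] M. Ackerman, S. Ben-David, and D. Loker. Towards Property-Based Classification of Clustering Paradigms. NIPS, 2010, with supplementary material.

[2] M. Ackerman, S. Ben-David, and D. Loker. Characterization of Linkage-based Clustering. COLT, 2010.

[3] M. Ackerman, S. Ben-David, D. Loker, and S. Sabato. Clustering Oligarchies. AISTATS, 2013.

[4] D. Aloise, A. Deshpande, P. Hansen, and P. Popat. NP-hardness of Euclidean sum-of-squares clustering. Machine Learning 75, 2009.

[5] D. Arthur and S. Vassilvitskii. k-means++: The Advantages of Careful Seeding. SODA, 2007.

[6] U. Feige and J. Kilian. Heuristics for Semirandom Graph Problems. Journal of Computer and System Sciences 63, 2001.

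[7] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. PNAS 79, 1982.

[8] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. Symposium on Computational Geometry, 1994.

[9] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. How easy is local search? Journal of Computer and System Sciences 37, 1988.

[10] J. Kleinberg. An Impossibility Theorem for Clustering. NIPS, 2002.

[11] M. A. Kłopotek. K-means is probabilistically poor. Studia Informatica 2(27), 2022.

[12] Y. Kobayashi, K. Kurita, and Y. Yamaguchi. Finding One Local Optimum Is Easy – but What About Two? arXiv:2507.07524, 2025.

[13] S. P. Lloyd. Least squares quantization in PCM. IEEE Transactions on Information Theory 28, 1982.

[14] B. Manthey, N. Morawietz, J. van Rhijn, and F. Sommer. Complexity of Local Search for Euclidean Clustering Problems. arXiv:2312.14916.

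[15] C. Papadimitriou, M. Schapira, and Y. Singer. On the Hardness of Being Truthful. FOCS, 2008.

[16] T. Roughgarden and J. R. Wang. The Complexity of the k-means Method. ESA, 2016.

[17] M. Telgarsky and A. Vattani. Hartigan's Method: k-means Clustering without Voronoi. AISTATS, 2010.

[18] A. Vattani. k-means Requires Exponentially Many Iterations Even in the Plane. Discrete & Computational Geometry 45, 2011.
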